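# Record errors and a simpler analysis of chaining in tasks that end

Claude

*Autonomous unpublished manuscript*

An animal that chooses by value needs accurate values. Enquist, Lind and Ghirlanda argued that their associative learning model, chaining, learns correct values and so behaves optimally up to the cost of exploration. Their argument delegates its hardest step to a general theorem on stochastic approximation. Here I give a short, complete proof for tasks with finitely many states and behaviours. Under a fixed strategy that ends the task with probability one, the expected updates converge to the true values. The actual updates do so almost surely, if the learning rates of each value have infinite sum and finite sum of squares. The proof divides the error by the largest error so far, which yields boundedness and convergence together. If value learning, run to its limit, alternates with softmax choice at a large inverse temperature $\beta$, the long-run loss is $O(1/\beta)$, provided that all strategies end the task or that all non-terminal states are costly. Two intermediate assertions of the original argument are shown to be false and are corrected. As in the original, the theorem does not cover a strategy that changes after every experience.

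**Keywords:** chaining, conditioned reinforcement, temporal-difference learning, stochastic approximation

## 1. Introduction

Many actions pay off only after several others have followed them. Animals can learn such sequences because a stimulus that predicts reward becomes rewarding itself. This raises a question of circularity: if each estimate of value is learned from other estimates, why should any of them become correct? Enquist *et al.* [1] addressed the question for a model they call chaining, which combines temporal-difference learning [2] with the learning of behaviour values, and which is known in machine learning as QV-learning [3].

Their convergence argument [1, §2.4 and appendix A.1] has three parts. The expected updates converge under a fixed strategy. The updates from single experiences converge too. Alternating between learning values and changing strategy then gives behaviour that is optimal apart from exploration. Most of the difficulty lies in the second part, for which they cite Bertsekas & Tsitsiklis [4, Proposition 4.4]. The closest later analysis, by Daley *et al.* [5], treats discounted tasks and relies on the same proposition.

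Written out, this route has four stages [4,6]; see also [7]. One constructs a weighted norm in which the mean update contracts, proves an averaging lemma for the noise, shows by repeated rescaling that the values stay bounded, and finally traps them in a sequence of shrinking boxes. The differential equation method also proves stability before convergence [8]. The elementary treatment of Regehr & Ayoub [9] concerns discounted Q-learning, builds an auxiliary decision process, and takes the Robbins–Monro theorem as given. Recent work on contractive iterations obtains rates and concentration bounds [10,11], which I do not attempt.

My goal is to replace the four stages by one short argument. Measured against its own record, the error is automatically bounded. An elementary estimate shows that this relative error vanishes. The record then stops growing, so the error itself vanishes. The only probabilistic result needed is the convergence of a martingale whose conditional variances have a finite sum.

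The ingredients have precedents. Rescaling is used in [6–8]. A running maximum appears in the stability analysis of Mahadevan *et al.* [12] and, as I recall, in that of Karandikar & Vidyasagar [13]. Removing noise through the tail of a convergent series is a standard device in the tradition of [14], and treating both kinds of value as one vector follows [5]. The third part adapts the usual analysis of approximate policy iteration [4, §6.2], using a known softmax inequality [15] and the familiar bound on duration by cost (e.g. [16]). What I have not seen elsewhere is the direct proof that the relative error vanishes, which makes a separate stability argument unnecessary.

## 2. Chaining: the convergence theorem

I describe the model first and then state the theorem in three parts. All three are proved in appendix A.

A task has finitely many states, some of them terminal. In each non-terminal state $S$ the animal chooses one of $m$ behaviours $B$, moves to $S'$ with probability $p(S'|S,B)$, and collects the primary value $u_{S'}$. After a terminal state, the task starts again. The animal holds conditioned values $w_S$, equal to zero on terminal states, and behaviour values $v_{S\to B}$. An experience $S\to B\to S'$ changes them by

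$$\Delta w_S=\alpha_w(u_{S'}+w_{S'}-w_S),\qquad \Delta v_{S\to B}=\alpha_v(u_{S'}+w_{S'}-v_{S\to B}),\tag{2.1}$$

where the right-hand sides use the values held before the experience. A *strategy* $\pi$ specifies probabilities $\pi(B|S)$. The softmax strategy derived from $v$ is

$$\pi(B|S)=\frac{e^{\beta v_{S\to B}}}{\sum_{B'}e^{\beta v_{S\to B'}}}.\tag{2.2}$$

Let $Q_\pi$ be the matrix of transition probabilities between non-terminal states under $\pi$. Call $\pi$ *terminating* if it ends the task with probability one from every state, that is, if $Q_\pi^n\to0$. The decay is then geometric, so the vector of expected durations,

$$h^\pi=\sum_{n\ge0}Q_\pi^n\mathbf 1=(I-Q_\pi)^{-1}\mathbf 1,\tag{2.3}$$

is finite. The *true values* $w^\pi_S$ and $v^\pi_{S\to B}$ are the expected total rewards collected under $\pi$ after $S$, and after choosing $B$ in $S$. Conditioning on the first step gives

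$$v^\pi_{S\to B}=\sum_{S'}p(S'|S,B)\,(u_{S'}+w^\pi_{S'}),\qquad w^\pi_S=\sum_B\pi(B|S)\,v^\pi_{S\to B}.\tag{2.4}$$

### 2.1. Learning in expectation

The *expected update* changes all values at once. It replaces $u_{S'}+w_{S'}$ in equation (2.1) by its mean given $S$, for $w_S$, or given $S$ and $B$, for $v_{S\to B}$.

**Part 1.** *Fix a terminating strategy $\pi$ and rates $\alpha_w,\alpha_v\in(0,1]$. From any initial values, repeated expected updates converge to $w^\pi$ and $v^\pi$. If $q<1$ is the spectral radius of $Q_\pi$, the error in $w$ after $t$ updates is $O(a^t)$ for every $a>1-(1-q)\alpha_w$.*

### 2.2. Learning from single experiences

An animal updates only the state and the behaviour it has just experienced. Let $i$ denote either a non-terminal state or a state–behaviour pair. Let $\alpha_t(i)\in[0,1]$ be the learning rate of $i$ at step $t$, set to zero if $i$ is not experienced. Rates may depend on the past, but the rate of a state is fixed before the behaviour is chosen, and that of a pair before the next state is seen. I use the conditions on learning rates required by the proposition cited in [1]:

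$$\sum_t\alpha_t(i)=\infty\quad\text{and}\quad\sum_t\alpha_t(i)^2<\infty\quad\text{almost surely, for every }i.\tag{2.5}$$

They hold, for example, if every value is updated infinitely often, with rate $1/n$ at its $n$th update.

**Part 2.** *Suppose the animal follows a fixed terminating strategy $\pi$ and learns by equation (2.1), with rates as just described. From any initial values, $w\to w^\pi$ and $v\to v^\pi$ almost surely.*

Parts 1 and 2 also hold if $w$ is learned alone, or if $v$ is learned alone with $w$ held at $w^\pi$. These are the two phases considered in [1].

### 2.3. Learning near-optimal behaviour

Following [1], let the animal learn the values of its strategy to the limit, change strategy, and repeat. It starts from a terminating strategy $\pi_0$. For $k\ge1$, the strategy $\pi_k$ is given by equation (2.2) with $v=v^{\pi_{k-1}}$ and parameter $\beta_k$. Each such $\pi_k$ terminates, because it gives positive probability to every behaviour, and hence to a path to the end from every state. Let $w^{\rm opt}_S$ be the supremum of $w^\sigma_S$ over terminating strategies $\sigma$.

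**Part 3.** *Suppose that (a) every strategy is terminating, or (b) every non-terminal state has negative primary value. There are constants $H$ and $\beta_{\min}\ge0$, depending only on the task and on $\pi_0$, with the following property. If all $\beta_k>\beta_{\min}$ and $\beta_k\to\beta\in(0,\infty]$, then for every non-terminal $S$*

$$w^{\pi_k}_S\ge w^{\pi_{k-1}}_S-\frac{H\ln m}{\beta_k}\qquad\text{and}\qquad\limsup_{k\to\infty}\,\bigl(w^{\rm opt}_S-w^{\pi_k}_S\bigr)\le\frac{H^2\ln m}{\beta}.\tag{2.6}$$

*In case (a), $\beta_{\min}=0$ and $H$ is the longest expected duration of the task.*

Case (a) describes a task that is certain to end. Case (b) also covers tasks in which an animal could repeat costly mistakes for ever, such as reaching the reward in [1, figure 1]. For constant $\beta$, equation (2.6) bounds the cost of exploration. If $\beta_k\to\infty$, it shows that performance converges to the optimum.

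### 2.4. Two examples: distance and performance

The statements above differ from the argument in [1] in two places, and both changes are necessary.

First, inequality (A 2) of [1] asserts that every expected update reduces Euclidean distances. Suppose that four states lead to a fifth, which leads to the end. One update turns the difference $(1,1,1,1,2)$ between two value vectors into

$$(1+\alpha_w,\ 1+\alpha_w,\ 1+\alpha_w,\ 1+\alpha_w,\ 2-2\alpha_w).$$

The squared length grows from $8$ to $8(1+\alpha_w^2)$. The contraction factor claimed in [1] survives as the asymptotic rate in Part 1.

Second, [1] asserts that each cycle improves performance until an optimum is reached. Take one non-terminal state, of primary value $-1$, and ten behaviours. One behaviour ends the task with reward $b$, and nine return to the same state. If $N_k$ is the expected number of mistakes under $\pi_k$, the correct behaviour has value $b$ and each other behaviour has value $b-1-N_k$. The expected number of mistakes equals the odds of making one, so $\beta=1$ gives

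$$N_{k+1}=f(N_k),\qquad f(N)=9e^{-1-N}.\tag{2.7}$$

Starting from uniform choice, $N_k$ is approximately $9,\ 0.0004,\ 3.31,\ 0.12,\ 2.93,\dots$, so performance can fall. Nor does it converge. Since $f$ is decreasing and $f(1)>1$, its fixed point $N^*$ exceeds $1$, and $f'(N^*)=-N^*<-1$. The sequence could converge to this repelling point only by landing on it, which is impossible because $f$ is injective and $N_0\ne N^*$.

The same happens in case (a). If each mistake leads to the reward with a sufficiently small positive probability, the map remains strictly decreasing, and its fixed point and slope change continuously. For fixed $\beta$, therefore, optimality apart from exploration has to be understood as a bound on the loss, as in equation (2.6).

## 3. Discussion

The main simplification concerns Part 2. Compared with the route through [4,6], which is the shortest complete one I know, the proof has three advantages:

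- *No contraction norm*: Termination is used directly, through the fact that powers of a transition matrix tend to zero. No weights or contraction factor have to be found.
- *No separate stability proof*: Dividing by the record bounds both the error and the noise. That the record is finite follows at the end, from the same estimate that gives convergence.
- *No averaging lemma or shrinking boxes*: An interval that moves with the noise removes the noise exactly, leaving a single one-step inequality.

These savings do not depend on the linearity of chaining (see the end of appendix A.2). Part 1 is the same argument without noise. Taken alone, it also has a short textbook proof by eigenvalues, which I use only for the rate. Part 3 follows standard lines and supplies a proof where [1] gives a sketch.

I have not treated an animal that revises its strategy after every experience, as in the simulations of [1]. That case is outside the original theorem and is left open in both [1] and [5]. Part 2 also requires rates that tend to zero, since with constant rates values generally keep fluctuating when outcomes are random.

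## Appendix A. Analysis of learning

Inequalities and upper limits of vectors are taken coordinate by coordinate, and $\|\cdot\|$ is the largest absolute value of a coordinate.

### A.1. Convergence in expectation

Collect the values $w$ and $v$ at step $t$ in a vector $x_t$, indexed by $i$ as in §2.2. Let $x^\pi$ be the vector of true values and $e_t=x_t-x^\pi$ the error. Write $E_i$ for the mean over the next state $S'$ given $i$; when $i$ is a state, the behaviour is first drawn from $\pi$.

Let $R_{ij}$ be the probability that $S'=j$ given $i$ if $j$ is a non-terminal state, and zero if $j$ is a pair. The rows of $R$ sum to at most one. Row $i$ of $R^n$ sums to the probability that the task is unfinished $n$ steps after $i$, so $R^n\to0$. Thus, for any finite vector $L\ge0$,

$$L\le RL\quad\Longrightarrow\quad L\le R^nL\ \text{ for all }n\quad\Longrightarrow\quad L=0.\tag{A 1}$$

Equation (2.4) says that $x^\pi(i)=E_i(u_{S'}+w^\pi_{S'})$. With the values held at step $t$, therefore,

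$$E_i(u_{S'}+w_{S'})=x^\pi(i)+(Re_t)(i).\tag{A 2}$$

The expected update is thus $e_{t+1}(i)=(1-\alpha)e_t(i)+\alpha(Re_t)(i)$, with $\alpha$ equal to $\alpha_w$ or $\alpha_v$. It cannot increase $\|e_t\|$, so $L(i)=\limsup_t|e_t(i)|$ is finite. Taking upper limits gives $L(i)\le(1-\alpha)L(i)+\alpha(RL)(i)$. Hence $L\le RL$, and $L=0$.

For the rate, note that each update multiplies the error in $w$ by $(1-\alpha_w)I+\alpha_wQ_\pi$. The eigenvalues of this matrix have modulus at most $1-\alpha_w+\alpha_wq$, and the powers of a matrix are $O(a^t)$ for any $a$ above its spectral radius. This proves Part 1.

If $w$ is learned alone, omit the pair indices here and in appendix A.2. If $v$ is learned alone with $w=w^\pi$, omit the state indices and take $R=0$.

### A.2. Convergence with probability one

By equation (A 2), the actual updates satisfy

$$e_{t+1}(i)=(1-\alpha_t(i))\,e_t(i)+\alpha_t(i)\bigl[(Re_t)(i)+\xi_t(i)\bigr].\tag{A 3}$$

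The noise $\xi_t(i)$ is $u_{S'}+w_{S'}-E_i(u_{S'}+w_{S'})$ if $i$ is experienced at step $t$, and zero otherwise. Define the record error and the limiting relative error by

$$M_t=\max\{1,\|e_0\|,\dots,\|e_t\|\},\qquad L(i)=\limsup_{t\to\infty}\frac{|e_t(i)|}{M_t}\le1.$$

*The relative noise has a convergent sum.* I use the following standard fact [17, §12.13]: a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.

We have $|\xi_t(i)|\le CM_t$, where $C=2(\|u\|+\|w^\pi\|+1)$. Condition on the history just before the choice of behaviour if $i$ is a state, and just before the transition if $i$ is a pair. Both $\alpha_t(i)$ and $M_t$ are then known, so $\alpha_t(i)\xi_t(i)/M_t$ has mean zero and absolute value at most $C\alpha_t(i)$. By equation (2.5), the sum of these terms converges almost surely, for every $i$. Fix a history on which this happens and equation (2.5) holds. The rest of the proof is deterministic.

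*The relative error vanishes.* Fix $i$, write $\alpha_t=\alpha_t(i)$, and put

$$z_t=\frac{e_t(i)}{M_t},\qquad y_t=\frac{(Re_t)(i)}{M_t},\qquad r_t=\sum_{s\ge t}\frac{\alpha_s\xi_s(i)}{M_s}.$$

Equation (A 3) becomes

$$z_{t+1}=\frac{M_t}{M_{t+1}}\Bigl[(1-\alpha_t)z_t+\alpha_ty_t+(r_t-r_{t+1})\Bigr].\tag{A 4}$$

Take any $\delta>(RL)(i)$, and let $D_t$ be the distance from $z_t$ to the interval

$$J_t=[-\delta-r_t,\ \delta-r_t].$$

Since $r_t\to0$ and $\limsup_t|y_t|\le(RL)(i)<\delta$, the interval $J_t$ contains both $y_t$ and $0$ for all large $t$. For such $t$, read equation (A 4) as three moves:

1. The point $z_t$ moves a fraction $\alpha_t$ of the way to $y_t\in J_t$. Distance to an interval is convex, so its distance to $J_t$ is now at most $(1-\alpha_t)D_t$.
2. The point shifts by $r_t-r_{t+1}$. The same shift carries $J_t$ to $J_{t+1}$, so the distance is unchanged.
3. The point is multiplied by $M_t/M_{t+1}\in(0,1]$. This moves it towards $0\in J_{t+1}$, so the distance does not increase.

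Hence, for all large $t$,

$$D_{t+1}\le(1-\alpha_t)D_t.\tag{A 5}$$

As $\sum_t\alpha_t=\infty$, we get $D_t\to0$, and so $L(i)\le\delta$. This holds for every $i$ and every $\delta>(RL)(i)$. Thus $L\le RL$, and $L=0$ by equation (A 1).

*The record stops growing.* We now have $\|e_t\|/M_t\to0$. In particular, $\|e_t\|<M_t=\max\{M_{t-1},\|e_t\|\}$ for all large $t$, which forces $M_t=M_{t-1}$. So $M_t$ is eventually constant, and $e_t\to0$. This proves Part 2.

The argument also covers nonlinear updates. If $(Re_t)(i)$ in equation (A 3) is replaced by any quantity of absolute value at most $\gamma\|e_t\|$, with a fixed $\gamma<1$, the same steps give $\|L\|\le\gamma\|L\|$, and again $e_t\to0$. The noise need only have conditional mean zero and conditional variance at most $C^2M_t^2$.

### A.3. Near-optimality

Write $w_k$ and $h_k$ for $w^{\pi_k}$ and $h^{\pi_k}$, and put $\varepsilon_k=(\ln m)/\beta_k$.

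*One cycle.* Let $v=v^{\pi_{k-1}}$ and $V_S=\max_Bv_{S\to B}$, so that $V\ge w_{k-1}$. Equation (2.2) gives $\beta_k(V_S-v_{S\to B})\le\ln(1/\pi_k(B|S))$. Averaging over $B$ and using the concavity of the logarithm,

$$\sum_B\pi_k(B|S)\,v_{S\to B}\ge V_S-\varepsilon_k.\tag{A 6}$$

By equation (2.4), every terminating strategy $\sigma$ satisfies

$$w^\sigma_S=\sum_B\sigma(B|S)\,v_{S\to B}+\bigl[Q_\sigma(w^\sigma-w_{k-1})\bigr]_S.\tag{A 7}$$

With $\sigma=\pi_k$, these two relations give

$$w_k-w_{k-1}\ge(V-w_{k-1})-\varepsilon_k\mathbf 1+Q_{\pi_k}(w_k-w_{k-1}).$$

Iterate this inequality, and drop the non-negative terms $Q_{\pi_k}^n(V-w_{k-1})$ with $n\ge1$. By equation (2.3), the result is

$$w_k\ge V-\varepsilon_kh_k\ge w_{k-1}-\varepsilon_kh_k.\tag{A 8}$$

For any terminating $\sigma$, the sum in equation (A 7) is at most $V_S$. The shortfall $d_k=w^\sigma-w_k$ therefore satisfies

$$d_k\le Q_\sigma d_{k-1}+\varepsilon_kh_k.\tag{A 9}$$

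*Durations are bounded.* In case (a), equation (2.3) shows that $h^\pi$ is continuous on the compact set of all strategies. We can take $H=\max_\pi\|h^\pi\|$ and $\beta_{\min}=0$.

In case (b), choose $c>0$ such that $u_S\le-c$ on non-terminal states. Every step but the last costs at least $c$, so $c\,h_k\le(\|u\|+c)\mathbf 1-w_k$. Put $\beta_{\min}=2\|h_0\|(\ln m)/c$ and $H_k=\max_{j\le k}\|h_j\|$. Iterating equation (A 9) with $\sigma=\pi_0$, for which $d_0=0$, gives

$$w_0-w_k\le\Bigl(\sup_j\varepsilon_j\Bigr)H_k\,h_0\le\frac c2\,H_k\mathbf 1.$$

Combining the two bounds, and maximizing over states and over cycles up to $k$, yields $cH_k\le\|u\|+c+\|w_0\|+cH_k/2$. We can take $H=2(\|u\|+c+\|w_0\|)/c$.

In both cases $\|h_k\|\le H$ for all $k$, so equation (A 8) proves the first inequality in (2.6).

*The long run.* The vectors $d_k$ are bounded, because $\|w_k\|\le\|u\|H$. Let $d=\limsup_kd_k$ and $\varepsilon=(\ln m)/\beta$. Equation (A 9) gives $d\le Q_\sigma d+\varepsilon H\mathbf 1$, and iterating gives

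$$\limsup_{k\to\infty}\,(w^\sigma-w_k)\le\varepsilon H\,h^\sigma\quad\text{for every terminating }\sigma.\tag{A 10}$$

If $\beta=\infty$, the right-hand side is zero, and so $w_k\to w^{\rm opt}$. This case also shows that there are strategies $\sigma$ with $\|h^\sigma\|\le H$ and $w^\sigma$ arbitrarily close to $w^{\rm opt}$. Using them in equation (A 10) gives the second inequality in (2.6) for finite $\beta$. This proves Part 3.
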